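# Selecting Among Calibrated Online Conformal Predictors: The Regret–Coverage Trade-off up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-model online conformal prediction runs one adaptive predictor per model and reports the set of one of them at each time step. Each predictor has long-run coverage, but the reported sets need not. We determine how much coverage must be given up for a prescribed regret. Suppose that $M$ predictors are observed at all $T$ steps of a sequence fixed in advance, and that the error count of each always stays within $D$ of its target. For a fixed target level and a bounded loss, the smallest worst-case coverage error of a selection rule with regret $R$ is of order

$$\frac{\sqrt{\ln M}}{T}\left(D\ln\frac TR+\sqrt{T\ln\Big(1+\frac{D^2T\ln M}{R^2}\Big)}\right),$$

provided that $\sqrt{2T\ln M}\le R\le cT/\ln M$ and $4\le D\le T/(\ln M\ln T)$. We apply this result to the predictors and the pinball regret of Hajihashemi & Shen (2025). For fixed $M\ge2$, they state regret $O(T^{3/4})$ and coverage error $O(T^{-1/4}\ln T)$, under different step sizes. We attain regret $O(\sqrt T)$ and coverage error $O(T^{-1/2}\ln T)$ together. When every model is updated at every step, no selection rule can remove this logarithm, even with regret $T^{0.99}$.

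## 1 Introduction

Conformal prediction turns the output of a learning model into a set that contains the true label with a prescribed probability (Vovk et al., 2005). Its online variants adjust the set after every label, which keeps the error frequency near a target $\alpha$ on arbitrary data sequences (Gibbs & Candès, 2021). The quality of the sets still depends on the model, and the best model is rarely known beforehand.

Hajihashemi & Shen (2024, 2025) therefore maintain an adaptive predictor for each of $M$ models and select among them by exponential weights. Selection puts coverage at risk. The rule may follow a predictor while it errs and leave before it compensates. The analysis of their graph-structured algorithm, GMOCP, controls this effect by changing the weights slowly. Its coverage bound uses the step size $T^{-3/4}$, whereas its regret bound uses $T^{-1/2}$.

This paper asks how much of that conflict is unavoidable. We give matching upper and lower bounds in terms of the horizon, the number of predictors, their calibration and the allowed regret.

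**Related work:** Gasparin & Ramdas (2024) combine conformal sets by weighted voting. Lai & Raskutti (2026) select among online conformal predictors with size regret $O(\sqrt T)$ and excess error count $O(\sqrt T\ln T)$. Their comparator is a mixture whose miscoverage is at most $\alpha$ at *every* step, a condition that a single predictor violates whenever it errs. Gui et al. (2026) and Liu (2026) prove lower bounds on the cost of enforcing coverage in a single online procedure. Here each candidate is already valid, and the cost arises from selection.

The closest earlier model is that of Blum & Shao (2020), whose experts have a primary and a secondary loss. Under a one-sided form of our assumption, they bound the larger of the regret and the secondary excess by $O(\sqrt{DT\ln M})$, with a lower bound of $\Omega(D+\sqrt T)$. Without an assumption of this kind, the two goals are incompatible (Mannor et al., 2009; Blum & Shao, 2020). Liakopoulos et al. (2019) give polynomial trade-offs for comparators that are feasible on windows.

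Our algorithm uses a multiplier for the constraint, as do Mahdavi et al. (2012). Its relative weight grows geometrically, an idea also present in the exponential potential of Sinha & Vaze (2024). Our lower bound borrows martingale pricing from finance (Harrison & Kreps, 1979) and the standard device of indexing experts by sign vectors.

**Contributions.**

**I)** For fully observed predictors, we determine the regret–coverage trade-off up to constants depending only on $\alpha$, over the range stated in the abstract. The upper bound can also be enforced on every sample path, at a constant-factor cost in expected regret.

**II)** We realize the lower bound with the predictors and metrics of Hajihashemi & Shen (2025), when all models are updated at every step. For $C\sqrt{T\ln M}\le R\le cT/\ln M$, the optimal coverage error is $\Theta(\sqrt{\ln M/T}\,\ln(T/R))$.

**III)** When only $N\ge2$ models are queried per step, we obtain simultaneous guarantees that improve both exponents of $T$ stated for GMOCP. We do not claim a matching lower bound for that protocol.

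## 2 Preliminaries

Fix $\alpha\in(0,1)$ and $M\ge2$, and let $\alpha_0=\min\{\alpha,1-\alpha\}$.

**Adaptive predictors.** Model $m$ has a score function $S^m$. At time $t$, its set $C^m_\theta(X_t)$ contains the labels whose score is at most the $\lceil t(1-\theta)\rceil$-th smallest of the $t-1$ past true-label scores. The set is full if this index exceeds $t-1$, and empty if the index is below $1$. Let $\bar\alpha_t^m=\sup\{\theta:Y_t\in C_\theta^m(X_t)\}$, and define the pinball loss

$$L(\bar\alpha,\theta)=\alpha(\bar\alpha-\theta)-\min\{0,\bar\alpha-\theta\}.$$

Predictor $m$ uses the level $\alpha_t^m$ and has error indicator $e_t^m=\mathbb I[Y_t\notin C^m_{\alpha_t^m}(X_t)]$. As in Hajihashemi & Shen (2024, 2025), the level starts at $\alpha$ and follows scale-free gradient descent (Orabona & Pál, 2018) with a fixed $\eta>0$:

$$\alpha_{t+1}^m=\alpha_t^m-\frac{\eta\,(e_t^m-\alpha)}{\sqrt{\sum_{s\le t}(e_s^m-\alpha)^2}}.\tag{1}$$

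**Selection.** We first treat the predictors as black boxes. An *instance* is a sequence, fixed in advance, of losses $\ell_t\in[0,1]^M$ and errors $e_t\in\{0,1\}^M$ for $t\le T$. The loss may be a normalized pinball loss or a normalized set size. Write

$$\mathcal L_t^m=\sum_{s\le t}\ell_s^m,\qquad Z_t^m=\sum_{s\le t}(e_s^m-\alpha).$$

We call $Z_t^m$ the *ledger* of predictor $m$. The instance is *$D$-calibrated* if $|Z_t^m|\le D$ for all $m$ and $t$. Update (1) guarantees $D=O(\sqrt T)$ by Lemma 5 below. A constant step size guarantees $D=O(1)$ (Gibbs & Candès, 2021).

A *selector* chooses an index $\hat m_t$, possibly at random, and then observes $(\ell_t,e_t)$. The law $p_t$ of $\hat m_t$ is a function of the past of the instance. Define

$$\mathrm{Reg}_t=\sum_{s\le t}\langle p_s,\ell_s\rangle-\min_m\mathcal L_t^m,\qquad V_t=\sum_{s\le t}\big(\langle p_s,e_s\rangle-\alpha\big).$$

The coverage error is $\mathrm{CovE}(T)=|V_T|/T$, and $V_T>0$ means undercoverage. The selector knows $T$, $D$ and a regret budget $R$. Our bounds are expressed through

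$$\rho=\frac{D\sqrt{T\ln M}}R,\qquad F=\sqrt{\ln M}\left(D\ln\frac TR+\sqrt{T\ln(1+\rho^2)}\right).$$

## 3 Methodology

Subsection 3.1 gives a selector with $|V_T|=O(F)$, and Subsection 3.2 shows that this is optimal. Subsection 3.3 returns to the predictors in (1).

### 3.1 Ledger-tilted Model Selection

**L**edger-tilted **M**ulti-model **O**nline **C**onformal **P**rediction (LMOCP) is designed so that its error count can drift far from the target only if its regret becomes very negative. When that happens, it uses the surplus to halve its step size. After logarithmically many halvings, the weights move slowly enough to preserve coverage by themselves.

Set

$$K=\max\big\{0,\lceil\log_2\min\{\rho,T/R\}\rceil\big\},\qquad b=\sqrt{\frac{12K\ln M}{T+8D^2K}},\qquad \varphi(s)=\max_{0\le\beta\le b}\big(\beta s-4D^2\beta^2\big).$$

Time is divided into epochs. Within an epoch, the clock $t$ and all cumulative quantities restart from zero. Given a step size $a$, the next distribution $p_{t+1}$ maximizes over the simplex

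$$G_t(w)=a\Big(\sum_{s\le t}\langle p_s,\ell_s\rangle-\langle w,\mathcal L_t\rangle\Big)-\sum_mw^m\ln(Mw^m)+\varphi\Big(|V_t-\langle w,Z_t\rangle|-\frac{bt}2\Big).\tag{2}$$

The last term is convex, but the entropy outweighs it. The maximizer has the form $p_{t+1}^m\propto\exp(-a\mathcal L_t^m-\beta Z_t^m)$ with $|\beta|\le b$, so only one scalar has to be computed.

> **Algorithm 1: LMOCP**
>
> **Require:** $T,M,D,R$. Let $R_i=2^iR$, and stop after $T$ steps in total.
>
> 1. For $i=0,\dots,K-1$, run an epoch of rule (2) with $a=2\ln M/R_i$. End it after the first step at which its regret is at most $-R_i$.
> 2. Run a final epoch. If $R_K\ge T$, use the uniform distribution. Otherwise use (2) with $a=2\ln M/R_K$ and $b=0$, which is exponential weights.

**Theorem 1.** *Let $R\ge\sqrt{2T\ln M}$. On every $D$-calibrated instance and for all $t\le T$, LMOCP satisfies $\mathrm{Reg}_t\le R$ and*

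$$|V_t|\le2D(K+1)+\sqrt{12K(T+8D^2K)\ln M}+8\min\{1,\rho\}\sqrt{T\ln M}.\tag{3}$$

*If also $R\le T/2$, the right side is $O(F)$, with a universal constant.*

The proof is in Appendix A.1. The same rate is available for the realized error count (Appendix A.4).

**Corollary 1.** *Let $D\ge1$ and $\sqrt{2T\ln M}\le R\le T/2$. There is a selector that, on every $D$-calibrated instance, has $\mathrm{Reg}_T=O(R)$ and satisfies $\max_t|\sum_{s\le t}(e_s^{\hat m_s}-\alpha)|=O(F)$ with probability one.*

### 3.2 A Matching Lower Bound

Set sizes can be inspected before the label arrives. The lower bound therefore allows the selector to see the current losses.

**Theorem 2.** *There are $c,c'>0$, depending only on $\alpha$, such that the following holds whenever*

$$\sqrt{2T\ln M}\le R\le\frac{cT}{\ln M},\qquad 4\le D\le\frac T{\ln M\,\ln T}.$$

*If a selector has $\mathrm{Reg}_T\le R$ on all $D$-calibrated instances, then $V_T\ge c'F$ on one of them. This remains true if the selector sees $\ell_t$ before choosing $\hat m_t$.*

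The proof, in Appendix A.2, builds random instances in which errors and losses are exchanged at a fair price. No selector gains from this exchange on average, but the best predictor in hindsight does. To keep up with it, the selector must pay in errors. The price is then lowered, so that earlier differences in loss become small and all $M$ predictors can be used again. This reuse is why $\sqrt{\ln M}$ multiplies $\ln(T/R)$.

**Remark.** For $D\ge8$, the same trade-off holds in the model of Blum & Shao (2020). There $e_t^m\in[0,1]$, the sum of $e_t^m-\alpha$ over any interval is at most $D$, and only positive $V_T$ is penalized. Every $(D/2)$-calibrated instance qualifies, so Theorem 2 applies. For the upper bound, replace $e_t^m$ by $\tilde e_t^m=\max\{e_t^m,\alpha-\tilde Z_{t-1}^m\}$. Its ledger $\tilde Z^m$ stays in $[0,D]$, and the proof of Theorem 1 only needs errors in $[0,1]$.

### 3.3 Adaptive Conformal Predictors

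A *selection rule* sees the past data and $X_t$, and reports one of the $M$ sets $C^m_{\alpha_t^m}(X_t)$. Hajihashemi & Shen (2025) compare it with the best fixed model and level:

$$\mathrm{Reg}^{\rm fix}_T=\sum_{t\le T}\mathbb E\,L(\bar\alpha_t^{\hat m_t},\alpha_t^{\hat m_t})-\min_{m,\theta}\sum_{t\le T}L(\bar\alpha_t^m,\theta).$$

Losses and errors are now coupled through the scores and through (1). The next theorem shows that this coupling does not help (see Appendix A.3).

**Theorem 3.** *Suppose that all $M$ levels are updated by (1) at every step. There are $C,c>0$ such that the following holds for $C\sqrt{T\ln M}\le R\le cT/\ln M$. Among selection rules that guarantee $\mathrm{Reg}_T^{\rm fix}\le R$ for all score functions and data sequences, the smallest worst-case coverage error is*

$$\Theta\left(\sqrt{\frac{\ln M}T}\,\ln\frac TR\right).$$

*All constants depend only on $\alpha$ and $\eta$. The lower bound produces undercoverage and uses $2^M$ labels.*

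A single predictor (1) has coverage error $O(T^{-1/2})$. Selecting between two of them with regret at most $T^{0.99}$ thus costs a factor of $\ln T$ over that guarantee.

GMOCP also limits each step to $N$ queried models, while keeping the calibration scores of all models available. The upper bound extends to this budget (Appendix A.4).

**Corollary 2.** *Let $2\le N\le M\le T$. There is an algorithm that queries at most $N$ models per step, updates levels by (1) on queried feedback only, and satisfies*

$$\mathrm{Reg}_T^{\rm fix}=O\Big(\sqrt{\tfrac MNT\ln M}\Big),\qquad\mathrm{CovE}(T)=O\Big(\sqrt{\tfrac{M\ln M}{NT}}\,\ln T\Big)$$

*on every data sequence fixed in advance. The constants depend only on $\alpha$ and $\eta$.*

## 4 Examples

Table 1 evaluates Theorems 1 and 2 for fixed $M$. It also lists the bound $O(D/R)$ that follows from the slow movement of exponential weights alone, as in (4) below.

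**Table 1:** Orders of the coverage error for fixed $M\ge2$.

| Order of $D$ | Order of $R$ | Slow-weights bound | Optimal value |
|---|---|---|---|
| $1$ | $T^{1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $1$ | $T^{3/4}$ | $T^{-3/4}$ | $T^{-3/4}$ |
| $T^{1/4}$ | $T^{1/2}$ | $T^{-1/4}$ | $T^{-1/2}\sqrt{\ln T}$ |
| $T^{1/2}$ | $T^{1/2}$ | $1$ | $T^{-1/2}\ln T$ |
| $T^{1/2}$ | $T^{3/4}$ | $T^{-1/4}$ | $T^{-1/2}\ln T$ |

When $\rho\le1$, slow weights are optimal, and regret and coverage error are inversely proportional. Even predictors with coverage error $O(1/T)$ yield only $\Theta(T^{-1/2})$ after selection with regret of order $\sqrt T$. The last row corresponds to the exponents stated for GMOCP. In that regime, both exponents can be improved at once.

## 5 Conclusion

Over the stated range, we determined up to constants the coverage error caused by low-regret selection among fully observed, calibrated predictors. For tightly calibrated predictors, the conflict between fast learning and coverage is polynomial. For the scale-free predictors (1), all updated at every step, its cost is a factor of order $\sqrt{\ln M}\,\ln(T/R)$. The lower bounds do not cover rules that modify the candidate sets or choose which levels to update, as GMOCP does. The optimal trade-off for such rules is not settled here.

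## References

- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.
- A. N. Angelopoulos, R. F. Barber, and S. Bates. Online conformal prediction with decaying step sizes. *ICML*, 2024.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.
- A. Blum and H. Shao. Online learning with primary and secondary losses. *NeurIPS*, 2020.
- M. Gasparin and A. Ramdas. Conformal online model aggregation. arXiv:2403.15527, 2024.
- I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.
- Y. Gui, R. F. Barber, and C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.
- E. Hajihashemi and Y. Shen. Multi-model ensemble conformal prediction in dynamic environments. *NeurIPS*, 2024.
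- E. Hajihashemi and Y. Shen. Multi-model online conformal prediction with graph-structured feedback. *TMLR*, 2025.
- J. M. Harrison and D. M. Kreps. Martingales and arbitrage in multiperiod securities markets. *Journal of Economic Theory*, 1979.
- Y. Lai and G. Raskutti. Online localized conformal prediction. arXiv:2605.05497, 2026.
- N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos. Cautious regret minimization: online optimization with long-term budget constraints. *ICML*, 2019.
- M. Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.
- M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. *JMLR*, 2012.
- S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.
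- A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.
- V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## A Proofs

### A.1 Proof of Theorem 1

We begin with an inequality for a single epoch.

**Lemma 1.** *In an epoch that uses (2) with $a>0$ and $b\ge0$, for all $t$ and $m$,*

$$a\Big(\sum_{s\le t}\langle p_s,\ell_s\rangle-\mathcal L_t^m\Big)+\varphi\Big(|V_t-Z_t^m|-\frac{bt}2\Big)\le\ln M+\frac{a^2t}2.$$

**Proof:** The function $\varphi$ is nonnegative, nondecreasing and $b$-Lipschitz. Its derivative is $s/(8D^2)$ clipped to $[0,b]$. Hence $v\mapsto\varphi(|v|-bt/2)$ has a $1/(8D^2)$-Lipschitz derivative.

Restarted ledgers are bounded by $2D$. Along a direction of $\ell_1$-norm $\delta$, the last term of (2) therefore has curvature at most $(2D\delta)^2/(8D^2)=\delta^2/2$. The negative entropy is $1$-strongly convex in $\ell_1$, so $G_t$ is $\frac12$-strongly concave.

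Fix $w$ and let $\delta=\|w-p_t\|_1$. Since $p_t$ maximizes $G_{t-1}$,

$$G_{t-1}(w)\le\max G_{t-1}-\delta^2/4.$$

At step $t$, the first term of (2) grows by $a\langle p_t-w,\ell_t\rangle\le a\delta/2$. The quantity $V-\langle w,Z\rangle$ changes by $\langle p_t-w,e_t\rangle$, which is at most $\delta/2$ in absolute value. The last term therefore grows by at most $b(\delta/2-b/2)_+$, and this is at most $\delta^2/8$ because $(\delta-2b)^2\ge0$. Thus

$$G_t(w)\le\max G_{t-1}+\frac{a\delta}2-\frac{\delta^2}8\le\max G_{t-1}+\frac{a^2}2.$$

Since $\max G_0=0$, we get $\max G_t\le a^2t/2$. Evaluating $G_t$ at the $m$-th vertex gives the claim. ∎

**Regret.** In epoch $i$, the condition on $R$ gives $a^2T/2\le\ln M$. By Lemma 1, the regret of the epoch never exceeds $2\ln M/a=R_i$. This also holds for a uniform final epoch, where $R_K\ge T$. Total regret is at most the sum of the regrets of the epochs. During epoch $i$, it is therefore at most $R_i-\sum_{j<i}R_j=R$.

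**Coverage in epochs $i<K$.** Regret changes by at most $1\le R_i$ per step, so the regret of the epoch is always at least $-2R_i$. Apply Lemma 1 to the predictor with the least loss in the epoch. This gives $\varphi(|V_t-Z_t^m|-bt/2)\le6\ln M$. Since $\varphi(s)\ge bs-4D^2b^2$,

$$|V_t|\le2D+\frac{bt}2+4D^2b+\frac{6\ln M}b.$$

These epochs together contribute at most

$$2DK+\frac b2(T+8D^2K)+\frac{6K\ln M}b=2DK+\sqrt{12K(T+8D^2K)\ln M}.$$

**Coverage in the final epoch.** The uniform distribution contributes at most $2D$. Exponential weights satisfy $p_{s+1}^m\ge e^{-a}p_s^m$, so $\|p_{s+1}-p_s\|_1\le2a$. Summation by parts gives

$$|V_t|=\Big|\langle p_t,Z_t\rangle-\sum_{s<t}\langle p_{s+1}-p_s,Z_s\rangle\Big|\le2D+4aDT.\tag{4}$$

This case occurs only if $2^K<T/R$, which forces $2^K\ge\max\{1,\rho\}$. Hence

$$4aDT=8\rho\,2^{-K}\sqrt{T\ln M}\le8\min\{1,\rho\}\sqrt{T\ln M},$$

and (3) follows. Finally, if $R\le T/2$, then $K=O(\ln(T/R))$. Both $K$ and $\min\{1,\rho^2\}$ are $O(\ln(1+\rho^2))$. So (3) is $O(F)$. ∎

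### A.2 Proof of Theorem 2

Fix a selector as in the theorem. Let $k=\lfloor\log_2M\rfloor$. Assign sign vectors $\sigma(m)\in\{\pm1\}^k$ to the predictors so that every vector is used.

A *move* is a triple $(j,\Delta x,\Delta y)\in[k]\times[-1,1]\times\{-1,0,1\}$. It is played as one time step with

$$\ell^m=\frac{1+\sigma_j(m)\Delta x}2,\qquad e^m=\frac{|\Delta y|+\sigma_j(m)\Delta y}2.$$

Let $x^j$ and $y^j$ be the running sums of $\Delta x$ and $\Delta y$ over the moves with index $j$. The ledgers have the form $Z^m=z+\frac12\langle\sigma(m),y\rangle$, where $z$ is common to all predictors.

Each move is followed by $\lceil1/\alpha_0\rceil$ *filler* steps. In a filler step, all losses are $1/2$ and all errors are $\mathbb I[z<0]$. Fillers preserve the condition $z\in[-\alpha,1-\alpha]$. Outside this interval, they move $z$ towards it by at least $\alpha_0$ and cannot jump over it. A move changes $z$ by at most $1$. So $z$ is in the interval before each move, and $|z|\le2$ throughout.

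Let $H=\lfloor T/(1+\lceil1/\alpha_0\rceil)\rfloor$. Call a sequence of at most $H$ moves *admissible* if $\|y\|_1\le D$ at all times. Padded with fillers, it is a $D$-calibrated instance, because $2+D/2\le D$.

At a move, let $u=\sum_mp^m\sigma_j(m)\in[-1,1]$. This number is determined by the earlier moves and the current $(j,\Delta x)$. Summing over moves, put

$$A=\sum u\,\Delta y,\qquad B=\sum u\,\Delta x.$$

Then $V_T=z_T+A/2$ and $\mathrm{Reg}_T=(B+\|x\|_1)/2$. Every prefix of an admissible sequence is admissible. Hence

$$V_T\ge A/2-2,\qquad\text{and}\qquad 2R-B\ge\|x\|_1\ \text{ after every move.}\tag{5}$$

It remains to make $A$ large. We generate moves at random, together with a *price* $\mu>0$, using auxiliary coin tosses and four operations:

- A *fair move* has $(j,\Delta x)$ determined by the past, and $\mathbb E[\Delta y\mid\text{past}]=-\mu\,\Delta x$.
- A *fair price change* preserves $\mu$ in conditional expectation.
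- A *cut* lowers the price from $\mu$ to $\mu'$. Its *yield* is $(\mu-\mu')\|x\|_1$.
- A *forced move* has $\Delta x=0$.

**Lemma 2.** *Suppose that such a process starts at price $\mu_0$, makes a bounded number of operations, and always produces an admissible sequence. Then*

$$\mathbb EA\ge\mathbb E[\text{total yield}]-\mathbb E[\text{number of forced moves}]-2\mu_0R.$$

**Proof:** Consider $Q=A-\mu(2R-B)$, which starts at $-2\mu_0R$. Fair moves and fair price changes preserve $Q$ in conditional expectation. By (5), a cut increases $Q$ by at least its yield. A forced move decreases $Q$ by at most $1$. At the end, $A\ge Q$ by (5). ∎

We also use the inequality

$$\tfrac12\big(|v+g|+|v-g|\big)\ge|g|.\tag{6}$$

The next two lemmas give the two terms of $F$. In them, $K$ is a free parameter.

**Lemma 3.** *Let $d,K\ge1$ be integers with $d\le D$, $kdK\le H/8$ and $4^K\sqrt k\,R\le10^{-6}H$. Then some admissible sequence has $A\ge Kd\sqrt k/288$.*

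**Proof:** To shift $y^j$ by one unit in direction $s\in\{\pm1\}$ at price $\mu$, repeat the following fair move until $\Delta y\ne0$. Set $\Delta x=-s\min\{1,1/\mu\}$. Let $\Delta y=s$ with probability $\min\{1,\mu\}$, and $\Delta y=0$ otherwise. The waiting time has mean at most $1+1/\mu$ and variance at most $1/\mu^2$. The total change of $x^j$ has mean $-s/\mu$ and second moment at most $2/\mu^2$.

*Construction.* Let $r=\lceil2\sqrt k\rceil\le3\sqrt k$, $\mu_0=d\sqrt k/(576R)$ and $\nu_i=4^{-i}\mu_0$. Stage $i=0,\dots,K-1$ keeps a counter $S$, initially $0$, and uses the price $\nu_i(1+S/(2r))$. For $j=1,\dots,k$, as long as $|S|<r$, it makes an *excursion*:

1. Toss a fair sign $s$ and shift $y^j$ from $0$ to $sd$.
2. Add an independent fair sign to $S$. This is a fair price change.
3. Shift $y^j$ back to $0$.

The stage ends with a cut to $\nu_i/4$. Before the cut, its prices lie in $[\nu_i/2,3\nu_i/2]$.

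Let $\tau$ be the number of moves in the complete process, and let $E=\{\tau\le H\}$. We apply Lemma 2 to the process halted when an $(H+1)$-th move is requested. This process is admissible, and on $E$ it makes all its cuts.

*Duration.* Yields do not involve the selector, so we may compute them conditionally on all counter increments. The waiting times are then independent. Put

$$\omega=kd/\nu_{K-1}=144\cdot4^K\sqrt k\,R\le H/1000.$$

The conditional mean of $\tau$ is at most $2kdK+16\omega/3\le H/2$. Its conditional variance is at most $\sum_i8kd/\nu_i^2\le9\omega^2/k$. By Chebyshev's inequality, $E$ fails with conditional probability at most $(0.006)^2/k$.

*Yield.* An excursion of stage $i$ with prices $\mu,\mu'$ changes $x^j$ by $sg$, where $g$ depends only on the prices and waiting times. Under the same conditioning,

$$|\mathbb Eg|=d\,\Big|\frac1{\mu'}-\frac1\mu\Big|\ge\frac{2d}{27\sqrt k\,\nu_i},\qquad\sqrt{\mathbb Eg^2}\le\frac{6d}{\nu_i}.$$

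The Cauchy–Schwarz inequality gives

$$\mathbb E\big[|g|\,\mathbb I_E\big]\ge\Big(\frac2{27}-0.036\Big)\frac d{\sqrt k\,\nu_i}\ge\frac d{27\sqrt k\,\nu_i}.$$

The sign $s$ is independent of $g$, $E$ and the previous value of $x^j$. By (6), the same lower bound holds for $\mathbb E[|x^j|\,\mathbb I_E]$ at the cut.

By Kolmogorov's inequality, a stage makes all $k$ excursions with probability at least $1-k/r^2\ge3/4$. Each cut therefore has expected yield at least

$$\frac{\nu_i}4\cdot\frac{3k}4\cdot\frac d{27\sqrt k\,\nu_i}=\frac{d\sqrt k}{144}.$$

There are no forced moves, and $2\mu_0R=d\sqrt k/288$. Lemma 2 gives $\mathbb EA\ge Kd\sqrt k/288$. ∎

**Lemma 4.** *Let $d,K,n\ge1$ be integers and $q\in(0,1]$. Suppose that*

$$d\le D,\qquad2Kkn\le H,\qquad48d\le\sqrt{qn},\qquad64\cdot2^KR\sqrt q\le Kkd\sqrt n.\tag{7}$$

*Then some admissible sequence has $A\ge Kk\sqrt{qn}/64$.*

**Proof:** Stage $i=0,\dots,K-1$ uses the price $\mu=2^{K-1-i}q/d$ and ends with a cut to $\mu/2$. It has one *phase* for each $j\in[k]$. The phase starts at $y^j=0$ and makes $n$ fair moves:

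- If $|y^j|<d$, then $\Delta x=0$, and $\Delta y=\pm1$ with probability $q/2$ each.
- If $y^j=sd$ with $s=\pm1$, then $\Delta x=sq/(d\mu)\in[-1,1]$, and $\Delta y=-s$ with probability $q/d$.

With the remaining probability, $\Delta y=0$. The phase then returns $y^j$ to $0$ by at most $d\le n$ forced moves. By (7), the sequence is admissible.

During the fair moves of a phase, $(y^j)^2$ has drift $q$ in the interior and drift $-q(2d-1)/d\le-q$ at the boundary. It starts at zero and stays nonnegative. The expected number of moves made from the interior is therefore at least $n/2$.

Let $W_t$ be the sum of $\Delta y+\mu\Delta x$ over the first $t$ moves of the phase. This is a martingale with increments bounded by $1$. Their conditional variance is at most $q$, with equality in the interior. Hence $\mathbb EW_t^2\le qt$ and $\mathbb EW_n^2\ge qn/2$. Moreover,

$$\mathbb EW_{t+1}^4-\mathbb EW_t^4\le q\,\mathbb E\big[6W_t^2+4|W_t|+1\big]\le q(8qt+3).$$

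Since $qn\ge1$, this gives $\mathbb EW_n^4\le7(qn)^2$. By Hölder's inequality,

$$\mathbb E|W_n|\ge\frac{(\mathbb EW_n^2)^{3/2}}{(\mathbb EW_n^4)^{1/2}}\ge\frac{\sqrt{qn}}8.$$

The change $g$ of $x^j$ during the phase thus satisfies $\mu\,\mathbb E|g|\ge\sqrt{qn}/8-d$. It is symmetric and independent of earlier phases. By (6), each cut has expected yield at least $\frac k2(\sqrt{qn}/8-d)$. Lemma 2 and (7) give

$$\mathbb EA\ge Kk\Big(\frac{\sqrt{qn}}{16}-\frac{3d}2\Big)-\frac{2^KqR}d\ge\frac{Kk\sqrt{qn}}{64}.\qquad∎$$

**Choice of parameters.** Below, $\gtrsim$ and $\asymp$ hide constants that depend on $\alpha$ but not on $c$. Let $\Lambda=\ln(T/R)\le\ln T$. Taking $c$ small makes $\Lambda$ as large as needed and ensures $\max\{k,\ln M\}\le e^\Lambda$. We have $k\asymp\ln M$ and $H\asymp T$. Also, $R^2\ge kT$ implies $T/k\ge e^{2\Lambda}$.

*First term of $F$.* Take $K=\lceil\Lambda/8\rceil$ and $d=\lfloor\min\{D,H/(8kK)\}\rfloor$. Since $H/(8kK)\gtrsim e^{2\Lambda}/\Lambda$, we have $d\ge1$. The upper bound on $D$ gives $d\gtrsim D$. In addition,

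$$4^K\sqrt k\,R\le4Te^{-\Lambda/4}\le10^{-6}H.$$

Lemma 3 gives $A\gtrsim D\Lambda\sqrt{\ln M}$.

*Second term of $F$.* Since $\rho^2\le e^{3\Lambda}D^2/T$, we have $\ln(1+\rho^2)\le3\Lambda+D^2/T$. If $D^2\ge T/\Lambda$, then $T\ln(1+\rho^2)\le4D^2\Lambda^2$, and the first term dominates.

Otherwise $\ln(1+\rho^2)\le4\Lambda$. Put $\gamma=\min\{1,\rho\}$ and

$$K=\Big\lceil\frac{\ln(1+\rho^2)}8\Big\rceil,\qquad n=\Big\lfloor\frac H{2Kk}\Big\rfloor,\qquad\sqrt q=c_1\gamma,\qquad d=\Big\lfloor\min\Big\{D,\frac{\sqrt{qn}}{48}\Big\}\Big\rfloor,$$

where $c_1\le1$ is chosen before $c$. Then $K\le\Lambda/2+1$ and $n\asymp T/(Kk)$. Because $\sqrt{T/k}\ge e^\Lambda$ and $\rho\sqrt{T/k}\asymp De^\Lambda$, we have $\sqrt{qn}\gtrsim c_1e^\Lambda/\sqrt\Lambda$. Thus $d\ge1$ for large $\Lambda$.

Only the last condition in (7) remains to be checked. There are two cases.

- If $d=\lfloor D\rfloor$, its right side is $\gtrsim D\sqrt{kT}\asymp\rho R$. Since $2^K\le4\max\{1,\rho\}$, its left side is at most $256c_1\rho R$. A small $c_1$ suffices.
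- Otherwise $d\ge\sqrt{qn}/96$, so its right side is $\gtrsim T\sqrt q$. Its left side is at most $128e^{-\Lambda/2}T\sqrt q$. A large $\Lambda$ suffices.

Lemma 4 now gives $A\gtrsim\gamma\sqrt{KkT}$, and $\gamma^2K\ge\ln(1+\rho^2)/8$.

In all cases, some admissible sequence has $A\gtrsim F$. Since $F\ge\Lambda$ is large, (5) gives $V_T\ge c'F$. ∎

### A.3 Proof of Theorem 3

Constants now depend on $\alpha$ and $\eta$. For a single predictor, drop the index $m$ and write (1) as $\alpha_{t+1}=\alpha_t-\eta_tg_t$, where $g_t=e_t-\alpha$. The step sizes are nonincreasing and satisfy $\eta/\sqrt t\le\eta_t\le\eta/(\alpha_0\sqrt t)$. The following facts are standard. The ledger bound follows Angelopoulos et al. (2024).

**Lemma 5.** *The levels stay in $[-\eta,1+\eta]$, and $|Z_t|\le(1+2\eta)\sqrt t/\eta$. Uniformly in $\theta\in[0,1]$,*

$$\Big|\sum_{t\le T}g_t(\alpha_t-\theta)\Big|=O(\sqrt T).\tag{8}$$

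**Proof:** Each update has size at most $\eta$. The level can fall only when it is positive and rise only when it is below $1$. This proves the first claim.

For any sequence $f_s$ in an interval of length $h$, with the convention $1/\eta_0=0$,

$$\Big|\sum_{s\le t}\frac{f_s-f_{s+1}}{\eta_s}\Big|=\Big|\sum_{s\le t}(f_s-f_{t+1})\Big(\frac1{\eta_s}-\frac1{\eta_{s-1}}\Big)\Big|\le\frac h{\eta_t}.$$

Taking $f_s=\alpha_s$ bounds $Z_t$. For (8), take $f_s=(\alpha_s-\theta)^2$ and sum the identity

$$g_s(\alpha_s-\theta)=\frac{f_s-f_{s+1}}{2\eta_s}+\frac{\eta_sg_s^2}2.\qquad∎$$

**Upper bound.** The number $g_t$ is a subgradient of $L(\bar\alpha_t,\cdot)$ at $\alpha_t$, and a best fixed level lies in $[0,1]$. By (8), each predictor loses at most $O(\sqrt T)$ more than its best fixed level.

Run LMOCP on the pinball losses divided by $1+\eta$, with $D=(1+2\eta)\sqrt T/\eta$ and budget $R/(2+2\eta)$. For large $C$, Theorem 1 applies and gives $\mathrm{Reg}_T^{\rm fix}\le R$. Since $K=O(\ln(T/R))$, the bound (3) is $O(\sqrt{T\ln M}\,\ln(T/R))$.

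**Lower bound.** By taking $c$ small, we may assume that $T$ and $T/R$ are large. Let $T_0=\lceil T/2\rceil$, $\chi=\alpha_0^2/8$ and $D=\chi\alpha_0\sqrt{T_0}/(4\eta)$. We embed an arbitrary $D$-calibrated instance $(\ell_t,e_t)_{T_0<t\le T}$ in a data sequence.

Use labels $Y\in\{0,1\}^M$, inputs $X\in\mathbb R^{[M]\times\{0,1\}}$ and scores $S^m(X,Y)=X^{m,Y^m}$. If the new true score has rank $j$ among $t$ distinct scores, then $\bar\alpha_t^m=1-(j-1)/t$. Any value of $\bar\alpha_t^m$ on the grid $\{1/t,\dots,1\}$ can therefore be prescribed, separately for each $m$ and each value of $Y^m$.

*Warm-up.* For $t\le T_0$, give all models the same scores. Choose $\bar\alpha_t=1/t$ if $\alpha_t>\alpha$, and $\bar\alpha_t=1$ otherwise. Once $t>1/\alpha$, the level falls when it is above $\alpha$ and rises otherwise. The updates tend to zero and their sizes have a divergent sum, so $\alpha_t\to\alpha$. This sequence does not depend on $T$. Hence $|\alpha_{T_0+1}-\alpha|\le\chi/4$ for large $T$.

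*Embedding.* For $t>T_0$, choose $X_t$ so that, after rounding up to the grid,

$$\bar\alpha_t^m=\begin{cases}\alpha_t^m+\chi(1+\ell_t^m)/\alpha&\text{if }Y_t^m=0,\\ \alpha_t^m-\chi(1+\ell_t^m)/(1-\alpha)&\text{if }Y_t^m=1.\end{cases}$$

Then reveal $Y_t=e_t$. The input $X_t$ depends only on the past and on $\ell_t$.

Suppose inductively that the realized errors since $T_0$ are the prescribed ones. Abel's inequality gives $|\alpha_t^m-\alpha_{T_0+1}|\le\eta D/(\alpha_0\sqrt{T_0})=\chi/4$, so $|\alpha_t^m-\alpha|\le\chi/2$. The offsets above lie in $[\chi,\alpha_0/4]$, and rounding changes them by less than $2/T<\chi/2$. It follows that:

- The prescribed values lie in $(0,1]$, and the realized error is $e_t^m$. This continues the induction.
- The pinball loss is within $2/T$ of $\chi(1+\ell_t^m)$.
- The levels $\alpha_t^m$ and $\alpha$ lie on the same side of $\bar\alpha_t^m$.

The last property also holds in all but $O(1)$ warm-up steps. Whenever it holds,

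$$L(\bar\alpha_t^m,\alpha_t^m)-L(\bar\alpha_t^m,\alpha)=g_t^m(\alpha_t^m-\alpha).$$

By (8), the fixed level $\alpha$ for model $m$ loses at most $O(\sqrt T)$ more than predictor $m$.

*Reduction.* All predictors have equal losses during the warm-up. A rule with $\mathrm{Reg}_T^{\rm fix}\le R$ therefore induces a selector that sees $\ell_t$ in advance and has regret at most

$$R'=\big(R+O(\sqrt T)\big)/\chi=\Theta(R)$$

on all $D$-calibrated instances of length $T-T_0$. The range of $R$ implies $\ln M\le T^{1/3}$. For large $C$ and small $c$, the conditions of Theorem 2 hold for $(T-T_0,D,R')$.

That theorem gives an expected excess error count of $\Omega(\sqrt{T\ln M}\,\ln(T/R))$ after the warm-up. By Lemma 5, the warm-up contributes $O(\sqrt T)$ in absolute value, which is absorbed because $T/R$ is large. ∎

### A.4 Proofs of the Corollaries

**Proof of Corollary 1.** We use the following result of Altschuler & Talwar (2018). For every integer $S\ge1$, there is an algorithm for $M$ experts that never switches more than $S$ times and has expected regret $O(\sqrt{T\ln M}+T\ln M/S)$ on every fixed sequence of losses in $[0,1]$. On a $D$-calibrated instance, its realized error count deviates from the target by at most $2D(S+1)$.

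If $\rho\le1$, use that algorithm with $S=\lceil T\ln M/R\rceil$. Its regret is $O(R)$, and its deviation is $O(D+\rho\sqrt{T\ln M})=O(F)$.

If $\rho>1$, run LMOCP and draw $\hat m_t\sim p_t$ independently. Monitor $\sum_{s\le t}(e_s^{\hat m_s}-\langle p_s,e_s\rangle)$. If its absolute value reaches $h=\sqrt{T\ln(1+\rho^2)}$, change to the switching-limited algorithm with $S=\lceil\sqrt{T\ln M}/D\rceil$. The realized deviation is always at most $O(F)+h+1+2D(S+1)=O(F)$.

By Theorem 1 and optional stopping, the expected regret before the change is at most $R$. By Hoeffding's maximal inequality, the change occurs with probability at most $2e^{-2h^2/T}\le1/\rho$. If it occurs, the further expected regret is $O(D\sqrt{T\ln M})=O(\rho R)$. The total is $O(R)$. ∎

**Proof of Corollary 2.** We use the blocking reduction of Awerbuch & Kleinberg (2008). Split the models into $n=\lceil M/(N-1)\rceil\le3M/N$ groups of size at most $N-1$. Split time into $T'=\lfloor T/n\rfloor$ blocks of length $n$.

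Within a block, freeze the levels and the distribution $p$. Query the groups in cyclic order from a fresh uniform starting point, and report the set of a model drawn from $p$. At most $N$ models are queried per step. At the end of the block, each model makes one update (1), using the step at which its group was queried. LMOCP receives the same sampled errors and normalized losses.

By Lemma 5, the sampled instance is always $O(\sqrt{T'})$-calibrated. Apply Theorem 1 with horizon $T'$ and budget $\sqrt{2T'\ln M}$, together with (8). For every outcome of the sampling, the sampled regret to any fixed model and level is $O(\sqrt{T'\ln M})$. The sampled deviation is $O(\sqrt{T'\ln M}\,\ln T)$ in absolute value.

Given the earlier blocks, each sampled loss or error has expectation equal to its average over the block. Take expectations and multiply by $n$. The remaining steps, fewer than $n$, add $O(n)=O(\sqrt{nT})$ to both quantities. This gives the two bounds. ∎
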